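# Accurate at Any Horizon: Optimal-Rate Sampling-based MPC with Paired Resampling-Based Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based model predictive control (MPC) loses accuracy as its horizon $K$ grows, because few rollouts satisfy every safety constraint. Yin, So, Yu, Fan and Tsiotras address this with Resampling-Based Rollouts (RBR) and bound the resulting variance on a scalar example. Their bound does not decay with the sample size $N$, and it grows exponentially in $K$ for fixed $N$. We show that the variance of their first control is in fact at least of order $\min\{1,K/N\}$. We then introduce Paired RBR, which estimates every control in the sequence with mean squared error at most $C/N$, for all $K$ and $N$. The first control costs at most $7N$ simulator calls in total, whatever the horizon. The guarantee covers nonlinear black-box systems with hard constraints under a tracking condition, and it needs no transition density. The rate is optimal among all algorithms. Under the classical mixing hypothesis alone, no algorithm attains it.

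## I. Introduction

Sampling-based controllers such as MPPI [2] compute a control as a weighted average of simulated rollouts. A rollout that violates a hard constraint receives zero weight. If each step is unsafe with a fixed probability, the useful fraction of rollouts is exponentially small in the horizon.

Yin et al. [1] propose to rewire each unsafe rollout onto a safe one as soon as it fails. Their main variance result, [1, Theorem 4], considers controls that are uniform on $[-1,1]$ and safe exactly when nonnegative. There, importance sampling has variance $(2^K/3-1/4)/N$, and RBR has variance

$$O\big((1-2^{-N})^{-K}+(1-2^{-N})^{K}\big).\tag{1}$$

This leaves two gaps. The bound does not show that more samples give an accurate control. The example also has no state dependence, whereas in a real system the present control changes the chance of staying safe later. RBR measures that effect by counting the descendants of each control, and these counts become noisier with every step.

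We measure the effect by comparing two populations of rollouts. Their members are paired and share randomness, so most of the noise cancels. Constraint violations break pairs, but we prove that re-pairing the survivors repairs this damage at a geometric rate. Later steps therefore need fewer samples, and the total work is summable.

**Contributions.**

- We prove that the horizon dependence of the estimator in [1] persists under every unbiased rewiring rule (Proposition 1).
- We replace (1) by $C/N$ using Paired RBR, for a general class of nonlinear systems that contains the example of [1] (Theorem 1).
- We show that this class contains incrementally stabilizable systems that are safely controllable or mixing, with no smallness condition on the probability of a violation (Theorem 2).
- We prove that the rate is minimax optimal, and that mixing alone does not permit it (Theorem 3).

## II. Related Work

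**Sample complexity of sampling-based MPC.** Recent finite-sample analyses of MPPI [3], [4] treat importance sampling over whole trajectories, and their bounds depend on the mismatch between prior and posterior. Beaudin et al. [5] split the horizon and bound the number of samples needed to hit a near-optimal sequence. Their analysis does not cover the weighted mean studied here.

**Sequential Monte Carlo.** RBR is a particle filter, as are earlier planners such as [6]. Under stability hypotheses, particle estimates of normalizing constants have relative variance of order $K/N$ once $N$ exceeds a multiple of $K$ [7]. Golowich et al. [8] obtain sampling guarantees polynomial in the horizon under weaker, average-case hypotheses.

**Particle smoothing.** Estimating an early control given later safety is a smoothing problem. Fixed-lag smoothing removes the horizon at the price of logarithmic factors [9]. Backward smoothing has time-uniform error, but it evaluates transition densities [10] or makes simulations from different states meet exactly [11]. An underactuated system has no one-step density, and two of its trajectories usually cannot meet in one step.

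The closest result is due to Houssineau, Jasra and Singh [12]. They obtain mean squared error $\epsilon^2$ at cost $O(\epsilon^{-2})$, independently of the horizon. They assume densities bounded above and below and use exact transport maps, which, as they note, generally cannot be implemented. We obtain this rate from simulator calls, and we borrow their decreasing sample schedule. Table I compares the methods.

**Coupled particle filters.** Our re-pairing step is index-coupled resampling [13], [14], which is used in [15] to compare likelihoods. Pairs that approach each other without meeting follow the idea of asymptotic coupling [16]. Our contribution is the contraction estimate for this scheme under hard constraints, and the optimal estimator that it yields.

**Table I.** Order of the cost of mean squared error $\epsilon^2$ for the first control.

| Method | Setting | Cost |
|---|---|---|
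| Importance sampling | example of [1] | $2^K\epsilon^{-2}$ |
| RBR [1] | example of [1] | at least $K^2\epsilon^{-2}$ (Proposition 1) |
| Fixed lag [9] | mixing | $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ |
| Backward smoothing [10], [11], truncated | mixing, with densities or exact meeting | $\epsilon^{-2}\log(1/\epsilon)$ |
| Multilevel transport [12] | mixing, with exact transport maps | $\epsilon^{-2}$ |
| **Paired RBR** | Assumptions 1 and 2 | $\epsilon^{-2}$ |

## III. Problem Formulation

### A. The Optimal Control as a Conditional Expectation

Consider dynamics $x_{k+1}=f_k(x_k,u_k)$ for $0\le k<K$, stage costs $c_k\ge0$, and independent prior controls $u_k\sim\mu_k$. A safety test, such as a control barrier condition, keeps the state in a set $\mathcal S\ni x_0$. Put

$$G_k(x,u)=\mathbf 1\{u\text{ passes the test at }x\}\,e^{-c_k(x,u)}.$$

The posterior is proportional to $\prod_kG_k(x_k,u_k)\mu_k(du_k)$, and the optimal control of [1] is its mean. We estimate one coordinate at a time. Thus $u^{(1)}\in[-1,1]$ denotes a fixed coordinate of $u$, and $v_k^*$ is the posterior mean of $u_k^{(1)}$. A *call* evaluates $f_k$ and $G_k$ at one point. All maps are measurable.

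A *step* from $x$ at time $k$ draws $u\sim\mu_k$ and is accepted with probability $G_k(x,u)$. An accepted step moves to $f_k(x,u)$ and records a *mark* $b_k\in\{0,1\}$, which equals 1 with probability $(3+u^{(1)})/4$. A *rollout* takes steps until the first rejection. Then

$$v_k^*=4\,\mathbb P(b_k=1\mid\text{survival to time }K)-3.\tag{2}$$

Define

$$Q_k\varphi(x)=\int G_k(x,u)\varphi(f_k(x,u))\,\mu_k(du),\qquad Q_{k,T}=Q_k\cdots Q_{T-1},\qquad H_{k,T}=Q_{k,T}1.$$

So $H_{k,T}(x)$ is the probability of surviving to time $T$ from $x$ at time $k$.

**Assumption 1.** There is $p>0$ such that $Q_k1(x)\ge p$ for all $k$ and all $x\in\mathcal S$.

This is a quantitative form of the control invariance of $\mathcal S$.

### B. The Variance of Resampling-Based Rollouts

In the example of [1], rollouts are rewired after steps $0,\dots,K-2$, provided that one of them is safe. The resulting sequences $\tilde{\mathbf u}^i$ give the estimator

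$$\hat v_k^{\rm RBR}=\frac{2}{N(1-2^{-N})^{K-1}}\sum_{i=1}^N\mathbf 1\{\tilde{\mathbf u}^i\in[0,1]^K\}\,\tilde u_k^i .$$

Call a rewiring rule *unbiased* if, given the history, all safe rollouts have the same expected number of copies. Uniform and systematic rewiring are both unbiased.

**Proposition 1.** For $N\ge2$, $0\le k\le K-2$ and every unbiased rewiring rule,

$$\operatorname{Var}[\hat v_k^{\rm RBR}]\ge\tfrac1{12}\Big(1-(1-1/N)^{K-1-k}\Big).$$

The proof is in Appendix A. When $K\gg N$, the bound approaches the variance of a single posterior sample. A horizon-free guarantee of accuracy therefore requires a different estimator.

## IV. Paired Resampling-Based Rollouts

### A. Pairing Two Rollouts

A *pair* consists of two states in $\mathcal S$ and a memory variable, whose initial value is *fresh*. A *pairing rule* uses at most two calls to take a step from each state and update the memory. The two steps may be dependent, but each must have the law of an ordinary step. The simplest rule is *replay*: both members use the same control and the same uniform random numbers for acceptance and marking.

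The pair stays *linked* as long as both steps are accepted, their marks agree, and the rule does not choose to cut the link. Once the link is lost, any surviving members continue independently. Each member is thus an ordinary rollout.

Start a pair at time $k$ and fix $T>k$. Let $A^+$ and $A^-$ be the events that the first and second members survive to time $T$. Let $\tau\in\{1,\dots,T-k\}$ number the step at which the link is lost, with $\tau=\infty$ if it lasts to time $T$.

**Assumption 2.** There is $\theta\in(0,1)$ such that, for all $0\le k<T\le K$ and every fresh pair,

$$\mathbb P(i\le\tau<\infty\mid A^\pm)\le\theta^i\qquad(i\ge1).$$

In words, a surviving rollout has some chance of keeping its partner, and late separations are rare. Early separation may be very likely. We write

$$\kappa=1-\theta,\qquad\sigma=1-\kappa^2.$$

### B. The Estimator

A *cloud update* of a law $\nu$ with $N$ samples draws $N$ independent states from $\nu$ and takes one step from each. It returns the empirical law of the accepted successors, or $\nu$ itself if there are none. This is the multinomial form of RBR.

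**The paired run.** Given laws $\nu_0^+,\nu_0^-$ at time $k$, the paired run estimates $\nu_0^+(H_{k,K})/\nu_0^-(H_{k,K})$. Fix a lookahead $L$, and let $\pi_0=\nu_0^+\otimes\nu_0^-$ with fresh memory. For $0\le j<\min\{L,K-k\}$:

1. Draw $N_j=\lceil N/(j+1)^2\rceil$ independent pairs from $\pi_j$ and apply the pairing rule at time $k+j$.
2. Let $n_j^+$ and $n_j^-$ count the accepted first and second members. Let $\nu_{j+1}^\pm$ be the empirical laws of their successors.
3. Give mass $1/\max\{n_j^+,n_j^-\}$ to each pair that is still linked. Subtracting the marginals of this measure from $\nu_{j+1}^\pm$ leaves two nonnegative remainders with the same mass $r$. If $r>0$, add their product divided by $r$, with fresh memory. The result is $\pi_{j+1}$.

The output is $\hat R=\prod_jn_j^+/n_j^-$. If a count is zero, that side keeps its previous law, $\pi_{j+1}$ is the fresh product of the two laws, and the factor is set to 1. In all cases $\pi_j$ has marginals $\nu_j^\pm$, and each marginal evolves by cloud updates.

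**Paired RBR.** Run cloud updates with $N$ samples from $\delta_{x_0}$. At time $k$, let $q_k$ be the fraction of accepted steps with mark 1, or 0 if none is accepted. If $q_k=0$, set $\hat R_k=1$. Otherwise obtain $\hat R_k$ from a paired run started at time $k+1$. Its input $\nu_0^+$ is the empirical law of the accepted successors with mark 1, and $\nu_0^-$ is that of all accepted successors. Return

$$\hat v_k=\text{the projection of }4q_k\hat R_k-3\text{ onto }[-1,1].$$

### C. A Horizon-Free Error Bound

**Theorem 1.** Let Assumptions 1 and 2 hold. For all $K,N\ge1$, $1\le L\le N$ and $0\le k<K$,

$$\big(\mathbb E(\hat v_k-v_k^*)^2\big)^{1/2}\le C\big(N^{-1/2}+\sigma^L+L^{5/2}N^{-3/4}\big).\tag{3}$$

In particular, the choice $L=\lceil N^{1/10}\rceil$ gives

$$\boxed{\ \operatorname{Var}[\hat v_k]\le\mathbb E(\hat v_k-v_k^*)^2\le C'/N.\ }\tag{4}$$

The constants $C$ and $C'$ are bounded by universal polynomials in $1/p$ and $1/(1-\theta)$. Computing $\hat v_0$ takes at most $7N$ calls, and computing all $K$ estimates takes at most $7NK$.

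The proof is in Appendix B. The choice of $L$ in (4) requires no knowledge of $p$ or $\theta$. If $\theta$ is known, a lookahead of order $\kappa^{-2}\log N$ suffices.

**Corollary 1.** In the example of [1], Paired RBR with replay satisfies (4) with an absolute constant.

*Proof.* Here $p=1/2$. The test ignores the state, so a link is lost only when both members are rejected. Assumption 2 therefore holds with $\theta=1/2$. ∎

### D. Systems That Satisfy the Pairing Assumption

Let $\mathcal S$ be compact in a metric $d$ with diameter at most 1. Consider the following conditions.

**(T) Tracking.** There are $\rho\in(0,1)$ and $\Lambda\ge1$ such that, for all $k,x,y$, the planner can couple steps from $x$ and $y$ using two calls, as follows. Outside an observable event of probability at most $\Lambda d(x,y)$, either both steps are rejected, or both are accepted with equal marks and successors within distance $\rho\,d(x,y)$.

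**(C) Safe controllability.** The system is time-invariant, so $Q_k=Q$, and some $\ell\ge0$ has the following property. If $O\subset\mathcal S$ is open and $Q^\ell(x,O)>0$ for some $x$, then there is $m$ with $Q^m(y,O)>0$ for all $y$.

**(M) Mixing.** There are $m\ge1$ and $\varepsilon>0$ such that $Q_{k,k+m}(x,\cdot)\ge\varepsilon\,Q_{k,k+m}(y,\cdot)$ for all $k,x,y$.

Condition (M) is the classical stability hypothesis for particle filters [17]. Condition (C) concerns only which open sets are reachable.

The *delayed tracking* rule works as follows. A fresh pair is *loose*, and before each step a loose pair becomes permanently *locked* with probability $1/2$. Loose pairs take independent steps. Locked pairs use the coupling in (T) and are cut on its exceptional event.

**Theorem 2.** Suppose that Assumption 1 and (T) hold, together with either (C) or (M). Then delayed tracking satisfies Assumption 2 with $\theta$ independent of $K$. Hence (4) holds uniformly in the horizon.

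The proof is in Appendix C.

**Remark 1 (Stable and stabilizable systems).** Replay gives (T) if each $f_k(\cdot,u)$ is a $\rho$-contraction and $\int|G_k(x,u)-G_k(y,u)|\,\mu_k(du)\le\Lambda d(x,y)$. The planner then needs to know neither the metric nor the constants.

For an unstable system, suppose that a known feedback correction $\Delta(x,y)=O(d(x,y))$ makes these two conditions hold when $y$ uses the control $u+\Delta$. Suppose also that translation by $\Delta$ changes the prior by $O(|\Delta|)$ in total variation, as it does for uniform and truncated Gaussian priors on a box. A maximal coupling of the second control with $u+\Delta$ then gives (T).

**Remark 2 (An underactuated example).** Let $y_{k+1}=g(y_k,y_{k-1},u_k)$, with the constraint $|y_k|\le1/2$, a uniform prior on $[-1,1]$ and a Lipschitz stage cost. Suppose that $g$ is $C^1$ with $\partial_ug>0$, that its range in $u$ always covers $[-1/2,1/2]$, and that it is $\rho^2$-Lipschitz in the state for the maximum norm. Replay gives (T) for the metric $\max\{|y_k-y_k'|,\rho|y_{k-1}-y_{k-1}'|\}$. The two-step kernel has a density bounded above and below, which gives (M). The one-step kernel is singular.

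## V. Limits of Black-Box Estimation

We now allow any randomized algorithm that knows $\mathcal S$ and the priors, but learns the dynamics and constraints only through adaptively chosen calls.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for every algorithm that estimates $v_0^*$ from at most $n$ calls.

(a) For every $K\ge1$, its mean squared error is at least $c/n$ on some system that satisfies Assumption 1 with $p=1/2$ and, under replay, Assumption 2 with every $\theta$.

(b) For every $K\ge2$ and $n\ge16$, its mean squared error is at least

$$\frac cn\,\min\Big\{K,\frac{\log n}{\log\log n}\Big\}^2$$

on some system that satisfies Assumption 1 with $p=1/5$ and (M) with $m=1$ and $\varepsilon=1/10$.

The proof is in Appendix D. Part (a), a standard argument in the style of Bakhvalov [18], shows that (4) has the optimal rate. Part (b) shows that no algorithm satisfies (4) at this cost with a constant depending only on $p$ and the mixing parameters.

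## VI. Limitations

Paired RBR is a biased estimator, and (4) includes its bias. We assume bounded controls, additive costs and sampling from a product prior. Each control coordinate needs its own paired run. The constants are not optimized, $\theta$ may deteriorate with the state dimension, and under (C) it is not explicit. We report no experiments. As in [1], the posterior mean need not be safe when the set of safe control sequences is nonconvex.

## VII. Conclusion

Resampling stops the exponential loss of safe rollouts, but its own noise accumulates along the horizon. Pairing cancels this noise. Under a tracking condition, the control that MPC executes can be estimated to accuracy $\epsilon$ with $O(\epsilon^{-2})$ calls at any horizon, and this order cannot be improved. The sharp dependence on $p$ and $\theta$ remains open.

## References

[1] J. Yin, O. So, E. Y. Yu, C. Fan, P. Tsiotras. Safe beyond the horizon: Efficient sampling-based MPC with neural control barrier functions. arXiv:2502.15006, 2025.

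[2] G. Williams, P. Drews, B. Goldfain, J. Rehg, E. Theodorou. Information-theoretic model predictive control: Theory and applications to autonomous driving. *IEEE Trans. Robotics*, 2018.

[3] C. Lei, D. Nešić, Y. Pu. Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.

[4] C. Fiedler, G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.

[5] A. Beaudin, Y. Sonmez, H. Krasowski, M. Arcak. Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522, 2026.

[6] A. Piché, V. Thomas, C. Ibrahim, Y. Bengio, C. Pal. Probabilistic planning with sequential Monte Carlo methods. *ICLR*, 2019.

[7] F. Cérou, P. Del Moral, A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2011.

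[8] N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[9] J. Olsson, O. Cappé, R. Douc, E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli*, 2008.

[10] R. Douc, A. Garivier, E. Moulines, J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.*, 2011.

[11] H.-D. Dau, N. Chopin. On backward smoothing algorithms. *Ann. Statist.*, 2023.

[12] J. Houssineau, A. Jasra, S. S. Singh. On large lag smoothing for hidden Markov models. arXiv:1804.07117, 2018.

[13] N. Chopin, S. S. Singh. On particle Gibbs sampling. *Bernoulli*, 2015.

[14] A. Jasra, K. Kamatani, K. Law, Y. Zhou. Multilevel particle filters. *SIAM J. Numer. Anal.*, 2017.

[15] P. Jacob, F. Lindsten, T. Schön. Coupling of particle filters. arXiv:1606.01156, 2016.

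[16] M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 2011.

[17] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[18] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

[19] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statist. Sci.*, 2017.

[20] H. Hennion. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proc. Amer. Math. Soc.*, 1993.

[21] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[22] C. Külske, M. Formentin. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees. *Electron. Commun. Probab.*, 2009.

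## Appendix A. Proof of Proposition 1

Let $\mathcal E$ be the event that each of steps $0,\dots,K-2$ has a safe rollout, so $\mathbb P(\mathcal E)=(1-2^{-N})^{K-1}$. Condition on $\mathcal E$. At each step, the safe indices are independent of the past and form a uniform subset given their number $s\ge1$.

For $k\le j\le K-2$, let $M_j$ and $V_j$ be the empirical mean and variance of the $k$th controls after rewiring at step $j$. Unbiasedness makes $M_j$ and $M_j^2+V_j$ martingales, with means $1/2$ and $1/3$. Hence $\operatorname{Var}M_j+\mathbb EV_j=1/12$. Also $\operatorname{Var}M_k\ge1/(12N)$.

Given the safe subset, the conditional mean of $M_{j+1}$ is the average over that subset. The variance formula for sampling without replacement and Jensen's inequality give

$$\operatorname{Var}(M_{j+1}\mid\text{past})\ge V_j\,\mathbb E\frac{N-s}{s(N-1)}\ge V_j\,\frac{1-2^{1-N}}{N-1}\ge\frac{V_j}N.$$

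Thus $\mathbb EV_{j+1}\le(1-1/N)\mathbb EV_j$, and so $\mathbb EV_{K-2}\le(1-1/N)^{K-1-k}/12$.

Now remove the conditioning. Given everything before the last step, $\hat v_k^{\rm RBR}$ has mean $\mathbf 1_{\mathcal E}M_{K-2}/\mathbb P(\mathcal E)$. Its variance is therefore at least $\operatorname{Var}(M_{K-2}\mid\mathcal E)$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $C$ denotes a quantity bounded by a universal polynomial in $1/p$ and $1/\kappa$. We write $\operatorname{osc}F=\sup F-\inf F$.

### B1. Consequences of the Assumptions

Both members survive on $\{\tau=\infty\}$, and $\mathbb P(\tau=\infty\mid A^+)\ge\kappa$. With Assumption 1, this gives

$$H_{k,T}(y)\ge\kappa H_{k,T}(x),\qquad\inf H_{j,T}\ge p\kappa\sup H_{j+1,T}.\tag{B.1}$$

For any nonnegative nondecreasing sequence $(d_i)$, summation by parts gives

$$\mathbb E[d_\tau;\,\tau<\infty\mid A^\pm]\le\sum_{i\ge1}\kappa\theta^id_i\tag{B.2}$$

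for a fresh pair. Since $\sigma-\theta=\kappa\theta$,

$$\sum_{i\ge1}\kappa\theta^i\sigma^{-i}=1.\tag{B.3}$$

### B2. Forgetting

We use a variable $\Psi\in\{0,1\}$ of one of two kinds:

- (a) $t<T\le K$, and $\Psi=b_t$;
- (b) $t=T<K$, and $\Psi$ indicates that step $T$ is accepted.

For $j\le t$, let $F_j(x)$ be the mean of $\Psi$ for a rollout from $x$ at time $j$, conditioned to survive to time $T$. For $j<t$,

$$H_{j,T}F_j=Q_j(H_{j+1,T}F_{j+1}).\tag{B.4}$$

So the intervals $[\inf F_j,\sup F_j]\subset[0,1]$ are nested and grow with $j$.

**Lemma 1.** In both cases, $\operatorname{osc}F_k\le2\sigma^{t-k}$.

*Proof.* We use induction on $n=t-k$. The case $n=0$ is trivial. Take $x,y$ with $H_{k,T}(x)\ge H_{k,T}(y)$, put $c=F_k(y)$, and run the fresh pair $(x,y)$. Then

$$H_{k,T}(x)\,(F_k(x)-c)=\mathbb E\big[(\Psi^+-c)\mathbf 1_{A^+}-(\Psi^--c)\mathbf 1_{A^-}\big].$$

First consider $\{\tau=\infty\}$. In case (a) it contributes zero, because the marks agree. In case (b), apply the rule for one more step. The contribution is the difference between the probabilities that only the first member and only the second member are accepted at that step. By Assumption 2 for horizon $T+1$, each is at most $\theta^{n+1}H_{k,T}(x)$.

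Next consider $\{\tau=i\}$. For $i<n$, put $d_i^+=\sup F_{k+i}-c$ and $d_i^-=c-\inf F_{k+i}$. For $i\ge n$, put $d_i^+=1-c$ and $d_i^-=c$. Both sequences are nonnegative and nondecreasing. By the Markov property at time $k+i$, the contribution is at most

$$d_i^+\,\mathbb P(\tau=i,A^+)+d_i^-\,\mathbb P(\tau=i,A^-).$$

Its negative obeys the same bound with $d_i^+$ and $d_i^-$ exchanged. By (B.2), the induction hypothesis and (B.3),

$$|F_k(x)-F_k(y)|\le\theta^{n+1}+\theta^n+2\sum_{1\le i<n}\kappa\theta^i\sigma^{n-i}\le2\sum_{i\ge1}\kappa\theta^i\sigma^{n-i}=2\sigma^n.\qquad∎$$

### B3. The Error of One Cloud

The next lemma combines the standard telescoping argument [17] with the standard bound for self-normalized averages [19]. Write $\nu[F_j]=\nu(H_{j,T}F_j)/\nu(H_{j,T})$.

**Lemma 2.** Let $\nu_0,\nu_1,\dots$ evolve by cloud updates with nonincreasing sample sizes $N_j$. Then

$$\|\nu_t[F_t]-\nu_0[F_0]\|_2\le CN_t^{-1/2}.$$

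In case (a), let $V_t=\sum b\,H_{t+1,T}(x')/\sum H_{t+1,T}(x')$. The sums run over the accepted steps at time $t$, with successors $x'$ and marks $b$, and $V_t=0$ if there are none. Then also $\|V_t-\nu_0[F_0]\|_2\le CN_t^{-1/2}$.

*Proof.* Condition on the past before update $j<t$. Give each sample the weight

$$w=\mathbf 1\{\text{accepted}\}\,H_{j+1,T}(x')/\sup H_{j+1,T}\in[0,1].$$

By (B.1), $\mathbb Ew\ge p\kappa$. Let $\bar w$ be the average weight and let $\Delta=\nu_{j+1}[F_{j+1}]-\nu_j[F_j]$. We always have $|\Delta|\le\operatorname{osc}F_{j+1}$.

The product $\bar w\Delta$ is the average of the independent variables $w\,(F_{j+1}(x')-\nu_j[F_j])$, even if no sample is accepted. These variables are centered by (B.4). Writing $(\mathbb Ew)\Delta=\bar w\Delta+(\mathbb Ew-\bar w)\Delta$ gives

$$\|\Delta\|_2\le\frac{2\operatorname{osc}F_{j+1}}{\sqrt{p\kappa N_j}}.$$

Summing over $j<t$ and using Lemma 1 proves the first claim. The same calculation with $b$ in place of $F_{j+1}(x')$ gives $\|V_t-\nu_t[F_t]\|_2\le2/\sqrt{p\kappa N_t}$. ∎

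### B4. Contraction of the Paired Run

Fix the inputs $\nu_0^\pm$. Shift time so that the run starts at 0, let $K'$ be the remaining horizon, and put $T=\min\{L,K'\}$. Write $H_j=H_{j,T}$ and $a_j^\pm=\nu_j^\pm(H_j)$.

For a pair sampled at stage $j$, let $X^\pm$ be the value of $H_{j+1}$ at the successor of the corresponding member, or 0 if that member is rejected. Given the past, $X^\pm$ has mean $a_j^\pm$, and $0\le X^\pm/a_j^\pm\le1/(p\kappa)$ by (B.1). The sample averages are

$$\bar X_j^\pm=\frac{n_j^\pm}{N_j}\,a_{j+1}^\pm.\tag{B.5}$$

Let $\delta=\kappa^2/4$. Let $E_j$ be the event that $|\bar X_i^\pm/a_i^\pm-1|\le\delta$ for both signs and all $i<j$. Hoeffding's inequality gives

$$\mathbb P(E_T^c)\le4\sum_{j<T}e^{-2\delta^2p^2\kappa^2N_j}\le C\sum_{j<T}N_j^{-2}.\tag{B.6}$$

On $E_{j+1}$, (B.1) and (B.5) give $n_j^\pm\ge p\kappa N_j/2$.

For any pair $z$ at time $j$, define

$$\Gamma_j^\pm(z)=\mathbb E_z[\sigma^{-\tau};\,\tau<\infty,\,A^\pm],\qquad D_j^\pm=\frac{\pi_j(\Gamma_j^\pm)}{a_j^\pm},\qquad D_j=D_j^++D_j^-,$$

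with $\Gamma_T^\pm=0$. Conditioning on one step, with successor pair $z'$, yields

$$\mathbb E_z[Y^\pm]=\sigma\,\Gamma_j^\pm(z),\qquad Y^\pm:=\mathbf 1\{\text{linked}\}\,\Gamma_{j+1}^\pm(z')+\mathbf 1\{\text{not linked}\}\,X^\pm.\tag{B.7}$$

For a fresh pair $z=(x,y)$, (B.2) and (B.3) give

$$\Gamma_j^+(z)\le H_j(x),\qquad\Gamma_j^-(z)\le H_j(y).\tag{B.8}$$

Thus the amount that (B.7) assigns to a broken link pays for re-pairing the survivor with any partner. This is the source of the contraction.

**Lemma 3.** Let $\gamma=1-\kappa^2/2$. For $j<T$, we have $\mathbb E[D_j;E_j]\le C(\gamma^j+N_j^{-1/2})$.

*Proof.* Work on $E_{j+1}$ and put $n=\max\{n_j^+,n_j^-\}$. The first remainder in step 3 gives mass $1/n_j^+$ to each accepted first member whose link was lost, and mass $1/n_j^+-1/n$ to each linked one. Applying (B.8) to the fresh part of $\pi_{j+1}$ gives

$$\pi_{j+1}(\Gamma_{j+1}^+)\le\frac1{n_j^+}\sum_{\text{samples}}Y^++\Big(1-\frac{n_j^+}n\Big)a_{j+1}^+.$$

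Divide by $a_{j+1}^+$ and use (B.5). With $\bar Y_j^+$ the sample average,

$$D_{j+1}^+\le\frac{\bar Y_j^+}{(1-\delta)a_j^+}+1-\frac{n_j^+}n.$$

The same holds for the other sign. Add the two bounds, take expectations, and use (B.7) and $\sigma/(1-\delta)\le\gamma$:

$$\mathbb E[D_{j+1};E_{j+1}]\le\gamma\,\mathbb E[D_j;E_j]+\frac{2}{p\kappa}\,\frac{\mathbb E|n_j^+-n_j^-|}{N_j}.$$

Given the past, $n_j^\pm$ is binomial with success probability $\nu_j^\pm(Q_j1)$. Apply Lemma 2 to each marginal, in case (b) with $t=j$. It shows that these probabilities are within $CN_j^{-1/2}$ of $\nu_0^\pm[F_0]$ in $L^2$. By Lemma 1, the latter two numbers differ by at most $2\sigma^j$. Hence

$$\mathbb E[D_{j+1};E_{j+1}]\le\gamma\,\mathbb E[D_j;E_j]+C(\sigma^j+N_j^{-1/2}).$$

Finally, $D_0\le2$ by (B.8), $\gamma-\sigma=\kappa^2/2$, and $N_j$ is nonincreasing. Iterating proves the lemma. ∎

### B5. Completing the Proof

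Let $R_t=\nu_0^+(H_{0,t})/\nu_0^-(H_{0,t})$. Since $a_T^\pm=1$, (B.5) telescopes on $E_T$ to

$$\frac{\hat R}{R_T}=\prod_{j<T}\frac{\bar X_j^+/a_j^+}{\bar X_j^-/a_j^-}.$$

It follows that $|\log(\hat R/R_T)|\le2\sum_{j<T}|\bar Z_j|$ on $E_T$, where $\bar Z_j$ is the sample average of $Z=X^+/a_j^+-X^-/a_j^-$.

Condition on the past before stage $j$. Then $Z$ is centered, $|Z|\le1/(p\kappa)$, and $\mathbb E|Z|\le2\,\mathbb E|X^+-X^-|/a_j^+$. The variable $X^\pm$ is the conditional probability of $A^\pm$ after one step, and $A^+\triangle A^-\subset\{\tau<\infty\}$. Therefore

$$\mathbb E|X^+-X^-|\le\pi_j(\Gamma_j^++\Gamma_j^-).$$

Since $a_j^-\le a_j^+/\kappa$, we obtain $\mathbb E[\bar Z_j^2\mid\text{past}]\le CD_j/N_j$. Minkowski's inequality and Lemma 3 give

$$\big\|\mathbf 1_{E_T}\log(\hat R/R_T)\big\|_2\le C\sum_{j<T}\big(\gamma^{j/2}N_j^{-1/2}+N_j^{-3/4}\big)\le C\big(N^{-1/2}+L^{5/2}N^{-3/4}\big).\tag{B.9}$$

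By (B.6), $\mathbb P(E_T^c)^{1/2}$ obeys the same bound.

To bound the truncation error, note that $R_{t+1}/R_t=\nu_0^+[F_0]/\nu_0^-[F_0]$, with $F$ as in case (b). Both numbers are at least $p$, and they differ by at most $2\sigma^t$. Hence

$$|\log(R_{K'}/R_T)|\le\frac{2\sigma^L}{p\kappa^2}.\tag{B.10}$$

Return to the original time index and condition on the main cloud through step $k$. If $q_k>0$, then $q_kR_{K'}$ equals the quantity $V_k\in[0,1]$ of Lemma 2 for horizon $K$. The map $s\mapsto\min\{1,q_ke^s\}$ is 1-Lipschitz, so

$$\big|\min\{1,q_k\hat R_k\}-V_k\big|\le\min\big\{1,|\log(\hat R_k/R_{K'})|\big\}.$$

If $q_k=0$, the left side is zero. Lemma 2 and (2) give $\|4V_k-3-v_k^*\|_2\le CN^{-1/2}$. Projection onto $[-1,1]$ cannot increase the error. Combining these facts with (B.6), (B.9) and (B.10) proves (3).

For $L=\lceil N^{1/10}\rceil$, we have $L^{5/2}\le6N^{1/4}$ and $\sigma^L\le120(\kappa^2L)^{-5}\le CN^{-1/2}$. This proves (4). Each time index uses at most $N+2\sum_{j<L}N_j\le N+\pi^2N/3+2L\le7N$ calls. ∎

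## Appendix C. Proof of Theorem 2

We use two intermediate properties, with constants independent of $K$.

- **(H)** There is $M$ such that $H_{k,T}(x)\le MH_{k,T}(y)$ for all $k,T,x,y$.
- **(N)** For each $r>0$ there are $m$ and $\varepsilon'>0$ such that any two independent rollouts survive $m$ steps and end within distance $r$ with probability at least $\varepsilon'$.

### C1. Properties (H) and (N) Imply Assumption 2

By symmetry it suffices to condition on $A^+$. Let $W$ be the number of loose steps, drawn in advance, so $\mathbb P(W=w)=2^{-w-1}$. Given $W$, the first member is an ordinary rollout. Hence $A^+$ is independent of $W$.

Let $w<i\le T-k$. Given $W=w$, the event $\{\tau=i\}\cap A^+$ requires the exceptional event of (T) at step $i$, when the distance is at most $\rho^{i-1-w}$. Its probability is at most

$$H_{k,k+i-1}(x)\,\Lambda\rho^{i-1-w}\sup H_{k+i,T}.$$

On the other hand, $H_{k,T}(x)\ge H_{k,k+i-1}(x)\,(p/M)\sup H_{k+i,T}$. Therefore

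$$\mathbb P(\tau=i\mid W=w,A^+)\le(\Lambda M/p)\,\rho^{i-1-w}.$$

Splitting according to whether $W\ge i/2$ gives

$$\mathbb P(i\le\tau<\infty\mid A^+)\le2^{-i/2}+\frac{\Lambda M\rho^{i/2-1}}{p(1-\rho)}\le B\rho_1^i\tag{C.1}$$

for some $B<\infty$ and $\rho_1<1$.

Put $r=p(1-\rho)/(2\Lambda M)$. The same calculation shows that a locked pair within distance $r$ has $\mathbb P(\tau<\infty\mid A^+)\le1/2$. Take $m,\varepsilon'$ from (N) for this $r$.

Suppose that $T\ge k+m$. Each mark equals 1 with probability at least $1/2$, given the controls. So with probability at least $2^{-m-1}4^{-m}\varepsilon'$, the pair locks after exactly $m$ steps while linked and within distance $r$. It then stays linked with probability at least $\inf H_{k+m,T}/2\ge H_{k,T}(x)/(2M)$. If instead $T<k+m$, the pair stays loose and linked with probability at least $(p^2/8)^m$.

In both cases $\mathbb P(\tau=\infty\mid A^+)\ge\kappa_0$ for a fixed $\kappa_0\in(0,1)$. Choose $I\ge1$ with $B\rho_1^{I/2}\le1$. By (C.1), Assumption 2 holds with $\theta=\max\{\rho_1^{1/2},(1-\kappa_0)^{1/I}\}$.

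### C2. Mixing Implies (H) and (N)

Property (H) holds with $M=\max\{1/\varepsilon,p^{-m}\}$. For (N), cover $\mathcal S$ by $J$ sets of diameter at most $r$. One of them has $Q_{k,k+m}(x,\cdot)$-mass at least $p^m/J$. By (M), both rollouts end in it with probability at least $(\varepsilon p^m/J)^2$.

### C3. Safe Controllability Implies (H) and (N)

We construct a positive eigenfunction of $Q$ by a classical transfer-operator argument (see [20]). Here $\|\cdot\|$ is the supremum norm.

Run a locked pair from $x,y$ for $n$ steps. An exceptional event occurs with probability at most $\Lambda d(x,y)/(1-\rho)$. Otherwise both members are rejected together, or both survive and end within distance $\rho^nd(x,y)$. For Lipschitz $\varphi\ge0$, this gives

$$\operatorname{Lip}(Q^n\varphi)\le\rho^n\|Q^n1\|\operatorname{Lip}(\varphi)+\frac{\Lambda\|\varphi\|}{1-\rho}.\tag{C.2}$$

Let $\lambda=\lim\|Q^n1\|^{1/n}\ge p$, and fix $n$ with $\rho^n\|Q^n1\|\le\lambda^n/2$. For $\zeta>\lambda$, put $g_\zeta=\sum_{i\ge0}\zeta^{-i}Q^i1\ge1$. Its partial sums $g^{(I)}$ over $i<In$ satisfy $g^{(I+1)}=g^{(1)}+\zeta^{-n}Q^ng^{(I)}$. By (C.2),

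$$\operatorname{Lip}(g^{(I+1)})\le\tfrac12\operatorname{Lip}(g^{(I)})+B'\|g_\zeta\|,$$

with $B'$ independent of $\zeta$. Hence $\operatorname{Lip}(g_\zeta)\le2B'\|g_\zeta\|$.

Moreover, $Qg_\zeta=\zeta(g_\zeta-1)\le\zeta(1-1/\|g_\zeta\|)\,g_\zeta$. This forces $\lambda\le\zeta(1-1/\|g_\zeta\|)$, so $\|g_\zeta\|\to\infty$ as $\zeta\downarrow\lambda$. By the Arzelà–Ascoli theorem, a subsequence of $g_\zeta/\|g_\zeta\|$ converges uniformly to a continuous $\phi\ge0$ with $\|\phi\|=1$ and $Q\phi=\lambda\phi$.

The open set $\{\phi>0\}$ has positive $Q^\ell(x,\cdot)$-mass wherever $\phi(x)>0$. By (C), $\phi=\lambda^{-m}Q^m\phi$ is positive everywhere for some $m$. Since $\lambda^i\phi\le Q^i1\le\lambda^i\phi/\min\phi$, property (H) holds with $M=(\min\phi)^{-2}$.

For (N), let $O$ be an open ball of radius $r/2$ around a point in the support of $Q^\ell(x_0,\cdot)$. Choose a Lipschitz function $0\le\psi\le\mathbf 1_O$ that is positive on $O$. By (C) and (C.2), some $Q^m\psi$ is positive and continuous. Property (N) holds with $\varepsilon'=(\min Q^m\psi)^2$. ∎

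## Appendix D. Proof of Theorem 3

In both constructions the prior is uniform on $[-1,1]$ and there is no stage cost. We choose the system at random and bound the posterior variance of $v_0^*$ from below. We may assume that the algorithm's output lies in $[-1,1]$.

### D1. Part (a)

Let $\mathcal S$ be a single point, and let every step after the first be safe. Divide $[1/2,1]$ into $2n$ equal cells. At time 0, the safe controls are $[-1,0]$ together with a uniformly random collection of cells. The assumptions hold as in Corollary 1.

We always have $v_0^*\le0$. Making one more cell safe therefore increases $v_0^*$ by at least $\frac1{4n}\cdot\frac12\cdot\frac23=\frac1{12n}$. After $n$ calls, at least $n$ cells are unseen, and their indicators are still independent and fair. By Bessel's inequality, the posterior variance is at least $n(24n)^{-2}$. ∎

### D2. Adaptive Reading of a Broadcast Tree

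Part (b) uses an adaptive version of the information bound of [21]. The use of symmetrized divergence follows [22].

Consider a tree in which every internal node has infinitely many children. A sign at the root is copied down the edges independently. An edge with *correlation* $r$ preserves the sign with probability $(1+r)/2$. Successive levels have correlations $r_1,\dots,r_j\in(0,1)$, and a final level of leaves has correlation $1/2$.

**Lemma 4.** Suppose that a randomized adaptive strategy reads a bounded random number $Z$ of leaves. If the root sign is uniform and $m$ is its posterior mean, then

$$\mathbb Em^2\le\tfrac12I\,\mathbb EZ,\qquad I=\prod_{i=1}^j\Big(\frac{r_i}{1-r_i}\Big)^2.$$

*Proof.* Let $P_\pm$ be the laws of the transcript given the root sign. We prove by induction on $j$ that every strategy satisfies

$$\mathrm{KL}(P_\pm\|P_\mp)\le I\,\mathbb E_\pm Z.\tag{D.1}$$

This implies the lemma, because the two divergences sum to $\mathbb E[2m\log\frac{1+m}{1-m}]\ge4\,\mathbb Em^2$.

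For $j=0$, each new leaf contributes $\frac12\log3\le1$. For the induction step, put $r=r_1$, let $I'$ be the constant for the remaining levels, and take the root sign to be $+$. For a child $c$, let $m_c=(l_+-l_-)/(l_++l_-)$, where $l_\pm$ is the likelihood of the leaves read below $c$ given its sign. Let $Z_c$ be the number of these leaves. The log likelihood ratio at the root is

$$\sum_c\log\frac{1+rm_c}{1-rm_c}.$$

Under $P_+$, the other subtrees are independent of the subtree of $c$. They therefore act as the internal randomness of a strategy for that subtree. Let $\bar{\mathbb E}$ denote expectation for this strategy when the sign of $c$ is uniform. The actual law of its transcript has density $1+rm_c$ with respect to this one, and $\bar{\mathbb E}m_c=0$.

The series for $\operatorname{artanh}$ gives $(1+x)\log\frac{1+x}{1-x}\le2x+2x^2/(1-|x|)$ for $|x|<1$. So the contribution of $c$ to the divergence is at most

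$$\frac{2r^2}{1-r}\,\bar{\mathbb E}m_c^2\le\frac{r^2I'}{1-r}\,\bar{\mathbb E}Z_c\le\frac{r^2I'}{(1-r)^2}\,\mathbb E_+Z_c.$$

Summing over $c$ proves (D.1) for the sign $+$. The other sign is symmetric. ∎

### D3. Part (b)

**Construction.** Put

$$J=\min\Big\{K-1,\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor\Big\},\qquad r=\frac1{2J},\qquad\eta=\frac18\sqrt{\frac Jn},\qquad t_\ell=2\eta\,r^{1-\ell}.$$

For $n\ge16$ we have $J\ge1$ and $(2J)^J\le\sqrt n$. Hence $t_\ell\le1/4$ for $\ell\le J$, and $J\eta\le1/8$.

Draw $\xi$ uniformly from $\{\pm1\}^J$. Let $\mathcal S=\{1,\dots,W\}$, where $W$ is a multiple of $2^J$. Independently at each time, assign hidden *types* $s\in\{\pm1\}^J$ to the states, uniformly subject to all types being equally frequent.

Divide $[-1,1]$ into $2W'$ equal cells. The dynamics and the safety test are constant on each cell. Their values are drawn independently for each time, state and cell, as follows.

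- At time 0, all controls are safe and all states share one table. The bits of the next type are independent. Bit $\ell$ has mean $\xi_\ell t_\ell$ if $u>0$ and mean 0 if $u<0$.
- At time $\ell\in\{1,\dots,J\}$, a cell is safe with probability $(2+s_\ell)/4$. Independently, each bit is copied to the next type with correlation $r$.
- At later times, all controls are safe and the next type is uniform.

In each case, the successor is a uniformly chosen state of the new type.

**Properties.** For the kernels averaged over the table entries, the acceptance probability is at least $1/4$. All entries are positive, and the ratio between corresponding entries for two starting states is at least

$$\frac13\Big(\frac{1-r}{1+r}\Big)^J\ge\frac19.$$

Let $W'\to\infty$ with $W$ fixed. By the law of large numbers, the realized system satisfies the assumptions in (b) with probability tending to 1.

The bits evolve independently, and step $\ell$ tests only bit $\ell$. In the limit, the survival probabilities after $u_0>0$ and $u_0<0$ therefore have ratio $P=\prod_\ell(1+\eta\xi_\ell)$. Thus $v_0^*$ converges in probability to

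$$v(\xi)=\frac12\cdot\frac{P-1}{P+1}.$$

Now $\log P$ is affine in $\sum_\ell\xi_\ell$ with slope at least $\eta$, and $|\log P|\le1/4$. Hence

$$|v(\xi)-v(\xi')|\ge\frac\eta5\Big|\sum_\ell(\xi_\ell-\xi_\ell')\Big|.\tag{D.2}$$

**Reduction to a tree.** An algorithm meets at most $2n$ state labels. A new table entry returns a previously seen label with probability at most $2n2^J/W$. Otherwise its label is uniform among the unseen labels and reveals nothing about its type. The type of an unseen label chosen by the algorithm is within $O(n/W)$ of uniform in total variation.

Up to total variation $O(n^22^J/W)$, uniformly over algorithms, the interaction is therefore the exploration of a forest. Each new call reveals whether its control is safe and, if so, creates a new child. Trees grown from $u_0<0$ or from guessed labels are independent of $\xi$.

**Information bound.** In this forest, the $J$ bit processes are independent, and bit $\ell$ is observed only through calls at time $\ell$. The likelihood of a transcript thus factorizes over $\ell$, so the signs $\xi_\ell$ remain independent given the transcript. Let $m_\ell$ be their posterior means, and let $Z_\ell$ count the calls at time $\ell$.

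Apply Lemma 4 to bit $\ell$, treating the other bits as internal randomness. The correlations are $t_\ell$ followed by $\ell-1$ copies of $r$. Since $(1-r)^J\ge1/2$, we have $I\le16t_\ell^2r^{2(\ell-1)}=64\eta^2$. Therefore

$$\sum_\ell\mathbb Em_\ell^2\le32\eta^2\sum_\ell\mathbb EZ_\ell\le32\eta^2n=\frac J2.$$

Applying (D.2) to two independent posterior draws shows that the expected posterior variance of $v(\xi)$ is at least

$$\frac{\eta^2}{25}\sum_\ell\big(1-\mathbb Em_\ell^2\big)\ge\frac{J^2}{3200\,n}.$$

All errors are bounded. For $W$ and then $W'$ large enough, some realized system therefore satisfies the assumptions and gives mean squared error at least $J^2/(6400\,n)$. Since $J\ge\frac14\min\{K,\log n/\log\log n\}$, part (b) follows. ∎
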